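# Reliability of catalytic work extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When work is extracted from many copies of a finite-dimensional quantum state at a rate below its free energy, the error decays exponentially. Watanabe, Regula, Tomamichel and Takagi recently found the optimal exponents, and showed that for coherent states Gibbs-preserving operations are more reliable than thermal operations. Here, we determine how far these exponents can be raised by a catalyst that is returned exactly, at all rates strictly between the order-zero sandwiched Rényi divergence and the free energy. Under thermal operations, the best $d$-level catalyst multiplies the exponent by exactly $d$ if it may become correlated with the battery. No correlations are needed at rates above a fraction $d/(d+1)$ of the free energy. We also find the exact thermal exponent for every bound on the free energy per copy of the catalyst, with and without correlations. Without correlations, it saturates precisely when the catalyst holds as much free energy as the work to be extracted. We compute the saturated exponent for both classes of operations. The Petz Rényi divergence disappears from the answer, and for a coherent state the two classes become equally reliable if and only if the rate is at least $-\log F(\rho,\tau)$, where $F$ is the fidelity with the thermal state.

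***Introduction.*** — A machine that charges a battery is judged by how much work it delivers and by how often it fails. In quantum thermodynamics, the best rate of work extraction is the nonequilibrium free energy [2], under both thermal operations (TO) and Gibbs-preserving operations (GPO). The failure probability was recently analyzed by Watanabe, Regula, Tomamichel and Takagi [1]. They showed that its optimal exponent is governed by the sandwiched Rényi divergence under TO and by the Petz Rényi divergence under GPO. For states with energetic coherence the two exponents differ.

These exponents are optimal for a machine that keeps nothing from one run to the next. A cyclic machine can also contain a working body that is restored at the end of each run, that is, a *catalyst* [3]. This raises two questions. How much reliability can a catalyst of a given size provide? And does the separation between TO and GPO survive?

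Earlier work on catalysis does not settle either question. For incoherent states, uncorrelated catalysts of unlimited size are governed by the Rényi second laws [4]. Correlated catalysts of unlimited size make the error arbitrarily small [5, 6]. Rubboli and Tomamichel showed that, for a class of conversions, an error $\varepsilon$ requires a catalyst with free energy $\Omega(\log\frac1\varepsilon)$, and that this order can be attained [7]. Sufficient catalyst dimensions were derived in Ref. [8]. In entanglement theory, catalysts were recently shown to change the second-order term at fixed error [9] and to remove the strong converse [10].

In this work, we compute the catalytic error exponent under thermal operations exactly, for a bounded free energy per copy and, with correlations allowed, for a bounded number of levels. The upper bounds hold for coherent catalysts with arbitrary Hamiltonians. They are attained by incoherent ladders whose number of levels does not grow with the number of copies. A single qubit, returned exactly and uncorrelated, can already lift thermal operations above the Petz exponent of Ref. [1].

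We then compare the two classes when both may use a sufficiently large uncorrelated catalyst. Their separation vanishes above a critical rate and persists below it. The critical rate is the sandwiched Rényi divergence of order $1/2$, the order below which the data-processing inequality fails. All proofs are given in the Appendix.

***Catalytic work extraction.*** — All systems are finite-dimensional, logarithms are natural, and the inverse temperature is $1$. The input is $\rho^{\otimes n}$, with an additive Hamiltonian and thermal state $\tau^{\otimes n}$. We use the operations and the battery of Ref. [1]. In particular, limits of thermal operations count as thermal operations. The battery $X$ for work $W>0$ is a qubit with thermal state
$$\mu_W=(1-e^{-W})|0\rangle\langle0|+e^{-W}|1\rangle\langle1| .$$

A protocol consists of a system $C$ with thermal state $\gamma$, a state $\omega$ of $C$, and a channel $\Lambda$ in the class $\mathbb O\in\{\mathrm{TO},\mathrm{GPO}\}$ with output $\sigma_{XC}=\Lambda(\rho^{\otimes n}\otimes\omega)$. Its error is $\varepsilon=\langle0|\sigma_X|0\rangle$. The catalyst is called

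- *correlated* (c) if $\sigma_C=\omega$;
- *strict* (s) if $\sigma_{XC}=\sigma_X\otimes\omega$.

In both cases it is returned without any error, so it can be reused indefinitely.

For $\bullet\in\{\mathrm c,\mathrm s\}$, let $B^\bullet_{\mathbb O}(r,\kappa)$ be the supremum of $\liminf_n-\frac1n\log\varepsilon_n$ over sequences of protocols with
$$\liminf_{n}\frac{W_n}{n}>r,\qquad \limsup_{n}\frac{D(\omega_n\|\gamma_n)}{n}\le\kappa .$$
Here $D$ is the Umegaki relative entropy, so $\kappa\in[0,\infty]$ bounds the free energy of the catalyst per input copy. We write $B^\bullet_{\mathrm{TO},d}(r)$ when this bound is replaced by $\dim C\le d$. The strict inequality for the rate fixes the value of the exponent at points where it jumps.

***Reliability without a catalyst.*** — Let $\widetilde D_\alpha(\rho\|\tau)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}}\big)^\alpha$ be the sandwiched Rényi divergence, and define
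$$B(x):=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\Big(\widetilde D_\alpha(\rho\|\tau)-x\Big),\qquad x\in\mathbb R. \tag{1}$$
By Ref. [1], $B(r)$ is the exponent under TO. The exponent under GPO is given by the same formula with the Petz divergence $\frac1{\alpha-1}\log\operatorname{Tr}\rho^\alpha\tau^{1-\alpha}$.

We abbreviate $D=D(\rho\|\tau)$ and $\widetilde D_0=\lim_{\alpha\downarrow0}\widetilde D_\alpha(\rho\|\tau)$. **In all asymptotic statements we assume**
$$\widetilde D_0<r<D .$$
Below this range $B(r)$ is already infinite, and above it $B(r)$ is zero. For full-rank $\rho$ we have $\widetilde D_0=0$.

***One-shot performance with a catalyst.*** — Let $\mathcal E(\rho;W)$ be the optimal error under TO without a catalyst, with $\mathcal E(\rho;W)=0$ for $W\le0$. Our first result limits what a catalyst of a given dimension can do, whatever its energy and coherence.

**Proposition 1.** *Suppose that the Hamiltonian of the input has $\nu$ distinct eigenvalues. A thermal operation that extracts work $W$ from $\rho$ with a correlated catalyst of dimension $d$ has error*
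$$\varepsilon\ge\Big(\frac{\varepsilon_0}{\varepsilon_0+\nu}\Big)^{d},\qquad \varepsilon_0=\mathcal E\big(\rho;W-\log(\nu d)\big).$$

For $n$ copies, $\nu$ grows only polynomially in $n$. The resulting bound on the exponent is tight.

**Theorem 2.** *For every integer $d\ge1$,*
$$B^{\mathrm c}_{\mathrm{TO},d}(r)=d\,B(r).$$
*If $r\ge\frac{d}{d+1}D$, then also $B^{\mathrm s}_{\mathrm{TO},d}(r)=d\,B(r)$.*

The mechanism is storage. A block of $n$ copies yields work at least $nx$, except with probability about $e^{-nB(x)}$. The catalyst is a ladder that covers a shortfall by stepping down and is refilled by the usual surplus. With suitably spaced rungs, the most likely way to fail is through $d$ shortfalls in a row.

***Error exponent with bounded free energy.*** — We now allow any dimension and instead bound the free energy of the catalyst.

**Theorem 3.** *Under thermal operations,*
$$B^{\mathrm c}_{\mathrm{TO}}(r,\kappa)=\min_{N\ge1}\;N\,B\Big(r-\frac\kappa N\Big),\qquad 0\le\kappa<\infty, \tag{2}$$
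$$B^{\mathrm s}_{\mathrm{TO}}(r,\kappa)=\inf_{1\le j\le N}\;\frac Nj\,B\Big(r-\frac{(j-1)r+\kappa}{N}\Big),\qquad 0\le\kappa\le r, \tag{3}$$
*where $N$ and $j$ are integers.*

At $\kappa=0$ both formulas reduce to $B(r)$. In Eq. (2), $N$ is the number of runs over which the store is drained. Expressions of this form are familiar from buffer overflow in queues fed by many sources [11]. A strict catalyst must in addition make the failures of different runs independent, and Eq. (3) accounts for $j$ failures within $N$ runs.

Every positive budget helps. By convexity of $B$, Eq. (3) gives
$$B^{\mathrm s}_{\mathrm{TO}}(r,\kappa)\ge\Big(1+\frac{\kappa}{D-r}\Big)B(r),\qquad 0\le\kappa\le r, \tag{4}$$
so for fixed $\kappa>0$ the gain is unbounded as $r$ approaches $D$.

***Fundamental bound on catalytic reliability.*** — With correlations, the exponent (2) grows without limit in $\kappa$. For strict catalysts it saturates. To describe the limit, set $D^{\mathrm{TO}}_\alpha=\widetilde D_\alpha$ and
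$$D^{\mathrm{GPO}}_\alpha(\rho\|\tau)=\begin{cases}\widetilde D_\alpha(\rho\|\tau),&\frac12\le\alpha<1,\\[2pt] \frac{\alpha}{1-\alpha}\widetilde D_{1-\alpha}(\tau\|\rho),&0<\alpha\le\frac12 .\end{cases}$$
The second line is the reverse sandwiched Rényi divergence [12].

**Theorem 4.** *For $\mathbb O\in\{\mathrm{TO},\mathrm{GPO}\}$ and every $\kappa\in[r,\infty]$,*
$$B^{\mathrm s}_{\mathbb O}(r,\kappa)=\sup\Big\{\frac{1-\alpha}{\alpha}\,r\;:\;0<\alpha<1,\ D^{\mathbb O}_\alpha(\rho\|\tau)>r\Big\}. \tag{5}$$
*Under thermal operations, the exponent is strictly smaller than this value for every $\kappa<r$.*

For incoherent $\rho$ and $\kappa=\infty$, Eq. (5) is the value one reads off from the second laws of Ref. [4], and our upper bound uses the same monotonicity argument. Theorem 4 extends this to coherent states and identifies the catalyst size needed. The Petz divergence plays no role in it, with the following consequence.

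**Corollary 5.** *Let $[\rho,\tau]\ne0$, $\kappa\ge r$ and $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$. Then $\widetilde D_0<-\log F(\rho,\tau)<D$, and*
$$\begin{aligned}B^{\mathrm s}_{\mathrm{GPO}}(r,\kappa)&=B^{\mathrm s}_{\mathrm{TO}}(r,\kappa)&&\text{if } r\ge-\log F(\rho,\tau),\\ B^{\mathrm s}_{\mathrm{GPO}}(r,\kappa)&>B^{\mathrm s}_{\mathrm{TO}}(r,\kappa)&&\text{if } r<-\log F(\rho,\tau).\end{aligned}$$

Above the critical rate, a thermal operation with an incoherent strict catalyst is therefore as reliable as any Gibbs-preserving operation with any strict catalyst.

As an example, take $\rho=|+\rangle\langle+|$, $\tau=\operatorname{diag}(0.9,0.1)$ and $r=0.9$. Here $D\approx1.204$ and $-\log F=\log2$. Numerical evaluation of the formulas gives:

| Operations | Catalyst | Exponent |
|---|---|---|
| TO | none | 0.039 |
| GPO | none | 0.054 |
| TO | strict, one qubit | 0.078 |
| TO or GPO | strict, $\kappa\ge r$ | 0.478 |

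***Discussion.*** — The rate of work extraction is limited by the free energy of the input, but its reliability also depends on the size of the machine. Under thermal operations, we have determined this dependence exactly. The converse bounds rest on one fact: coherence in the catalyst is worth at most a polynomial factor in the error probabilities.

Ref. [1] emphasized that sandwiched divergences of order below $1/2$ are monotone under thermal operations but not under all channels. With large strict catalysts, this is the only remaining source of separation between the two classes. The separation can also be lost when the phase of a qubit input is unknown [13], whereas here the input is known and both classes are strengthened.

We have not determined the Gibbs-preserving exponent for strict catalysts with $0<\kappa<r$, or for correlated catalysts of bounded size. The exponent of strict $d$-level catalysts at rates below $\frac d{d+1}D$ also remains open.

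---

# Appendices

## A. Preliminaries

A test is an operator $0\le M\le I$. We write $\mathcal P$ for the pinching with respect to the Hamiltonian of the system on which it acts. Thermal operations are time-translation covariant. Hence, if $\Lambda$ is thermal and a test $\Pi$ commutes with the output Hamiltonian, then $\Lambda^\dagger(\Pi)$ commutes with the input Hamiltonian.

The function $B$ is a supremum of decreasing affine functions. It is therefore convex, nonincreasing and lower semicontinuous, and hence right-continuous. It is infinite for $x<\widetilde D_0$, finite for $x>\widetilde D_0$, positive for $x<D$, and zero for $x\ge D$. Convexity and $B(D)=0$ give
$$B(x-u)\ge\Big(1+\frac{u}{D-x}\Big)B(x),\qquad x<D,\ u\ge0. \tag{A1}$$

We use three sets of known results.

**Fact 1** ([1, Proposition 1 and Theorem 2]). The optimal error without a catalyst is
$$\mathcal E(\rho;w)=\min\{\operatorname{Tr}[(I-M)\mathcal P(\rho)]:0\le M\le I,\ \operatorname{Tr}[M\tau]\le e^{-w}\}.$$
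With $\mathcal E_n(w)=\mathcal E(\rho^{\otimes n};w)$, for every real $x$,
$$\liminf_n-\tfrac1n\log\mathcal E_n(nx)\ge B(x), \tag{A2}$$
with equality for $x>\widetilde D_0$.

The error $\mathcal E_n(w)$ is nondecreasing in $w$. It is nonincreasing in $n$, since copies can be discarded. Applying the equality at a rate slightly above $x$, we obtain, for any fixed integer $N$ and any $x$,
$$\liminf_n\frac{w_n}{Nn}>x\quad\Longrightarrow\quad\liminf_n-\frac1{Nn}\log\mathcal E_{Nn}(w_n)\le B(x). \tag{A3}$$

**Fact 2** (Blackwell's theorem [14]). Let $(p,q)$ and $(p',q')$ be pairs of probability vectors with $q,q'>0$. Suppose that for every set $A=\{z:p'_z/q'_z\ge\lambda\}$ there is a randomized test $t$ with $q(t)\le q'(A)$ and $p(t)\ge p'(A)$. Then some stochastic map takes $p$ to $p'$ and $q$ to $q'$. If $q,q'$ are thermal distributions, then dephasing in an energy eigenbasis followed by this map is a thermal operation [15].

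**Fact 3.** For $0<\alpha<1$:

1. $D^{\mathbb O}_\alpha$ is additive under tensor products and does not increase under $\mathbb O$. See Ref. [16] for GPO and Ref. [1, Proposition 4] for TO.
2. $\widetilde D_\alpha(\rho\|\tau)=\lim_n\frac1nD_\alpha(\mathcal P(\rho^{\otimes n})\|\tau^{\otimes n})$, where $D_\alpha$ is the classical Rényi divergence [17].
3. $D^{\mathrm{GPO}}_\alpha(\rho\|\tau)$ is the supremum of $\frac1kD_\alpha(p\|q)$ over $k$ and over the outcome distributions $p,q$ of measurements on $\rho^{\otimes k},\tau^{\otimes k}$ [18, Lemma III.10].
4. If $X,Y\ge0$ do not commute, then $t\mapsto\operatorname{Tr}(X^{t/2}Y^tX^{t/2})^{1/t}$ is strictly increasing on $(0,\infty)$ [19].

Both families $D^{\mathbb O}_\alpha(\rho\|\tau)$ are continuous in $\alpha$ and tend to $D$ as $\alpha\uparrow1$. By items 2 and 3, they are nondecreasing in $\alpha$.

## B. Converse bounds under thermal operations

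### 1. Removing the coherence of the catalyst

The pinching of $\rho\otimes\omega$ is not the product of the pinched states, because the catalyst can act as a phase reference. The next lemma shows that this is of little use. Fix an energy eigenbasis $\{|i\rangle\}$ of $C$ that diagonalizes $\mathcal P(\omega)$. Put $p_i=\langle i|\omega|i\rangle$ and $\gamma_i=\langle i|\gamma|i\rangle$.

**Lemma S.1.** *Suppose that the input Hamiltonian has $\nu$ distinct eigenvalues. Let $M$ be a test that commutes with the total Hamiltonian of the input and $C$, and let*
$$\operatorname{Tr}[(I-M)(\rho\otimes\omega)]\le a,\qquad\operatorname{Tr}[M(\tau\otimes\gamma)]\le b,\qquad b>0 .$$
*Let $G$ be a set of indices with $p(G):=\sum_{i\in G}p_i>0$ and $p_i\le K\gamma_i$ for $i\in G$. Then*
$$p(G)\;\mathcal E\Big(\rho;\log\frac{p(G)}{\nu Kb}\Big)\le\nu a .$$

*Proof.* Let $Y=\mathcal P(\rho\otimes\omega)$, so that $\operatorname{Tr}[(I-M)Y]\le a$. Let $P_E$ be an eigenprojector of the input Hamiltonian and put $\Pi=P_E\otimes I$. Then
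$$\Pi Y\Pi=P_E\rho P_E\otimes\mathcal P(\omega).$$
The operator $Y^{1/2}\Pi$ commutes with the total Hamiltonian. Its polar decomposition within each total-energy eigenspace gives an energy-conserving unitary $U$ with
$$U\,\Pi Y\Pi\,U^\dagger=Y^{1/2}\Pi Y^{1/2}\le Y .$$
Set $M_E=\Pi U^\dagger MU\Pi\le\Pi$. Then
$$\operatorname{Tr}[(\Pi-M_E)\Pi Y\Pi]=\operatorname{Tr}[(I-M)Y^{1/2}\Pi Y^{1/2}]\le a .$$
Both $\Pi$ and $U$ commute with $\tau\otimes\gamma$, so $\operatorname{Tr}[M_E(\tau\otimes\gamma)]\le b$. Summing over the $\nu$ energies gives a test $M'=\sum_EM_E$ with
$$\operatorname{Tr}[(I-M')(\mathcal P(\rho)\otimes\mathcal P(\omega))]\le\nu a,\qquad\operatorname{Tr}[M'(\tau\otimes\gamma)]\le\nu b .$$

Now define a test on the input alone by $M''=p(G)^{-1}\sum_{i\in G}p_i\langle i|M'|i\rangle$. It satisfies
$$\operatorname{Tr}[(I-M'')\mathcal P(\rho)]\le\frac{\nu a}{p(G)},\qquad\operatorname{Tr}[M''\tau]\le\frac{\nu Kb}{p(G)} .$$
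The claim follows from Fact 1. ∎

### 2. Bounded dimension (Proof of Proposition 1)

Order the basis so that $\gamma_1\ge\dots\ge\gamma_d$, and put $t_i=\varepsilon+\sum_{l<i}p_l$. Consider the test
$$M=\Lambda^\dagger\Big(|1\rangle\langle1|\otimes\sum_{l\ge i}|l\rangle\langle l|\Big).$$
Since $\sigma_C=\omega$, a union bound shows that we may take $a=t_i$ in Lemma S.1. Since $\Lambda$ is Gibbs-preserving, we may take $b=d\gamma_ie^{-W}$.

With $G=\{i\}$ and $K=p_i/\gamma_i$, the lemma gives $p_i\varepsilon_0\le\nu t_i$. This also holds trivially if $p_i=0$. If $\varepsilon_0=0$ there is nothing to prove. Otherwise $t_{i+1}\le(1+\nu/\varepsilon_0)t_i$, and so
$$1\le t_{d+1}\le(1+\nu/\varepsilon_0)^d\,\varepsilon .\qquad∎$$

For $n$ copies of an $m$-level system, $\nu\le(n+1)^m$. Proposition 1 and Eq. (A3) therefore give
$$B^{\mathrm s}_{\mathrm{TO},d}(r)\le B^{\mathrm c}_{\mathrm{TO},d}(r)\le d\,B(r). \tag{B1}$$

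### 3. Bounded free energy (Converse part of Theorem 3)

Write
$$x_{N,j}=r-\frac{(j-1)r+\kappa}{N}=\frac{(N-j+1)r-\kappa}{N}.$$
Take a sequence of protocols admissible for $(r,\kappa)$, and fix $1\le j\le N$. For correlated catalysts we take only $j=1$.

Run the $n$th protocol $N$ times, with fresh inputs and the same catalyst. The composite channel is a thermal operation. Let $M$ be the pullback of the test "fewer than $j$ of the $N$ batteries are in $|0\rangle$".

On thermal inputs the batteries end in $\mu_{W_n}^{\otimes N}$, so we may take $b=2^Ne^{-(N-j+1)W_n}$. On the actual inputs, every run starts with the catalyst in the state $\omega_n$ and fails with probability $\varepsilon_n$. For a strict catalyst the failures are independent. In either case a union bound allows $a=2^N\varepsilon_n^{\,j}$.

Let $Z=\log(p_i/\gamma_i)$, with $i$ drawn from $p$. By data processing, $\mathbb EZ\le D(\omega_n\|\gamma_n)\le n\kappa+o(n)$. Also $\mathbb E\max(-Z,0)\le\sum_i\gamma_i=1$. For $\delta>0$, put
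$$K=e^{n(\kappa+\delta)},\qquad G=\{i:p_i\le K\gamma_i\}.$$
Markov's inequality for $\max(Z,0)$ gives $p(G)\ge\delta/(2\kappa+2\delta)$ for large $n$.

Lemma S.1, applied to $\rho^{\otimes Nn}$, now yields
$$\mathcal E_{Nn}(w_n)\le n^{O(1)}\varepsilon_n^{\,j},\qquad w_n=(N-j+1)W_n-n(\kappa+\delta)-O(\log n).$$
Because $\liminf_nW_n/n>r$, we have $\liminf_nw_n/(Nn)>x_{N,j}$ for small $\delta$. By Eq. (A3),
$$\liminf_n-\frac1n\log\varepsilon_n\le\frac Nj\,B(x_{N,j}).$$
This proves "$\le$" in Eqs. (2) and (3). ∎

## C. Achievability under thermal operations

### 1. Ladder catalysts

Fix real numbers $0=s_0<\dots<s_L$ and $J_0\ge\dots\ge J_L=0$. The $n$th *ladder catalyst* has energies $ns_i$ and a diagonal state with populations $\omega_i\propto e^{-nJ_i}$. Its free energy is at most $ns_L+\log(L+1)$.

**Lemma S.2.** *Let $R,\delta,b>0$ and $T(y)=\min_l\{J_l+B(y-s_l+\delta)\}$. Consider the conditions*

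- (C1) $\;T(R+s_i)>J_{i-1}$ *for* $1\le i\le L$;
- (C2) $\;T(R)>b$;
- (C3) $\;T(s_i)>b+J_{i-1}$ *for* $1\le i\le L$.

*If (C1) and (C2) hold and $b>J_0$, then for large $n$ a thermal operation extracts work $nR$ with error $e^{-nb}$, using the ladder as a correlated catalyst. If (C1)–(C3) hold and $s_L<R$, the same is true with the ladder as a strict catalyst.*

*Proof.* Put $\varepsilon=e^{-nb}$, and let $n$ be large. We apply Fact 2 to the classical input pair $(\mathcal P(\rho^{\otimes n})\otimes\omega,\ \tau^{\otimes n}\otimes\gamma)$ and an output pair $(\pi,\ \mu_{nR}\otimes\gamma)$. The outputs are labeled by $(x,i)$, where $x\in\{0,1\}$ is the state of the battery. We choose
$$\begin{aligned}\text{correlated:}&\quad\pi(0,i)=\varepsilon\gamma_i,&&\pi(1,i)=\omega_i-\varepsilon\gamma_i;\\ \text{strict:}&\quad\pi(0,i)=\varepsilon\omega_i,&&\pi(1,i)=(1-\varepsilon)\omega_i .\end{aligned}$$
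Each choice has error $\varepsilon$ and returns the catalyst as required. In both cases $\pi(1,i)\ge\omega_i/2$. In the correlated case this uses $b>J_0$, which gives $\omega_i\ge2\varepsilon$.

In the correlated case, all outcomes $(0,i)$ have the same likelihood ratio, and it is the smallest one. In the strict case, the ratio factorizes into a battery part and $\omega_i/\gamma_i$, so it is smallest at $(0,0)$.

Let $A$ be a set as in Fact 2. The empty and full sets are trivial. Any other $A$ contains no outcome $(0,i)$ in the correlated case, and does not contain $(0,0)$ in the strict case. Let $y$ be the least value of $xR+s_i$ on $A$. The thermal weight of $A$ is at least $e^{-ny}/(2L+2)$. There are three possibilities for its complement:

- If $y=R+s_i$ with $i\ge1$, it contains $(1,i-1)$, so $\pi(A^c)\ge\omega_{i-1}/2$.
- If $y=R$, it contains every $(0,i)$, so $\pi(A^c)\ge\varepsilon$. In the strict case this uses $s_L<R$.
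- If $y=s_i$ with $1\le i\le L$, which needs to be considered only in the strict case, it contains $(0,i-1)$, so $\pi(A^c)\ge\varepsilon\omega_{i-1}$.

On the input, read the level $l$ of the catalyst and apply an optimal diagonal test for $\mathcal E_n(n(y-s_l+\delta))$. The thermal weight of this test is at most
$$\sum_l\gamma_l\,e^{-n(y-s_l+\delta)}\le(L+1)e^{-n(y+\delta)},$$
which is eventually below that of $A$. Its rejection probability is
$$\sum_l\omega_l\,\mathcal E_n\big(n(y-s_l+\delta)\big),$$
which by Eq. (A2) decays with exponent at least $T(y)$. Since $\omega_{i-1}\ge e^{-nJ_{i-1}}/(L+1)$, conditions (C1), (C2) and (C3) make it eventually smaller than $\pi(A^c)$ in the three respective cases.

The number of possible values of $y$ does not depend on $n$. Hence Fact 2 applies for all large $n$. ∎

### 2. Bounded dimension (Proof of Theorem 2)

The upper bounds are Eq. (B1). For the lower bounds, fix $0<a<B(r)$. For small $\delta>0$ put
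$$R=r+\delta,\qquad r_1=r+2\delta,\qquad g=D-r_1-\delta>0 .$$
Then $B(r_1+g)>0$. As $\delta\to0$, we have $B(r_1)\to B(r)$ and $g/(D-r_1)\to1$. By Eq. (A1), for small $\delta$,
$$B(r_1-kg)>(k+1)a\qquad\text{for all }k\ge0. \tag{C4}$$
Apply Lemma S.2 with $L=d-1$, $s_i=ig$, $J_i=(d-1-i)a$ and $b=da>J_0$.

Condition (C1) requires $B(r_1-(l-i)g)>(l-i+1)a$ for all $l$. This is Eq. (C4) for $l\ge i$. It is $B(r_1+g)>0$ for $l=i-1$, and it is trivial for $l<i-1$. Condition (C2) requires $B(r_1-lg)>(l+1)a$, which is again Eq. (C4). This proves the correlated case on letting $a\uparrow B(r)$.

Suppose now that $r\ge\frac d{d+1}D$. Then $dg<d(D-r)\le r$, so $s_L<R$. With $k=d+l-i\ge1$, condition (C3) requires $B((i-l)g+\delta)>(k+1)a$. Since
$$(i-l)g+\delta=dg-kg+\delta\le r_1-kg,$$
this also follows from Eq. (C4). ∎

### 3. Bounded free energy (Direct part of Theorem 3)

For $\kappa=0$, both formulas equal $B(r)$, which is achieved without a catalyst. Let $\kappa>0$. Take $L$ large, and put
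$$h=\kappa/L,\qquad s_i=ih,\qquad R=r+h,\qquad\delta=h,\qquad B_h(x)=B(x+3h).$$
We assume $h$ is small enough that $B_h(r)>0$. Let $\Phi_h$ be the right-hand side of Eq. (2) or Eq. (3), as appropriate, with $B$ replaced by $B_h$.

**Step 1: $\Phi_h\to\Phi_0$ as $h\downarrow0$.** Clearly $\Phi_h\le\Phi_0$. Suppose that, for some $c<\Phi_0$ and along a sequence $h\downarrow0$, there are pairs $(N,j)$ with $\frac NjB_h(x_{N,j})<c$. In the correlated case $j=1$. Since $B_h(x_{N,j})\ge B_h(r)$ is bounded away from zero, the ratios $N/j$ are bounded.

If one pair occurs infinitely often, right-continuity of $B$ gives $\Phi_0\le c$, a contradiction. Otherwise we are in the strict case with $j\to\infty$, and along a subsequence $N/j\to t\ge1$. Then $x_{N,j}\to r-r/t$, and lower semicontinuity gives $tB(r-r/t)\le c$.

For rational $t'>t$, take $N=t'j$ with $j$ large. Then $x_{N,j}>r-r/t$, so $\Phi_0\le t'B(r-r/t)$. Letting $t'\downarrow t$ gives $\Phi_0\le c$, again a contradiction.

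**Step 2: a potential on the ladder.** Consider the strict case first, so that $\kappa\le r$. Fix $0<b<b'<\Phi_h$. For $0\le s\le r$ define
$$V(s)=\inf_{0\le j\le N}\Big\{N\,B_h\Big(r-\frac{jr+\kappa-s}{N}\Big)-jb'\Big\}. \tag{C5}$$
The term $N=0$ is read as $0$ if $s=\kappa$, and is omitted otherwise.

Since $s\le r$, each term with $j\ge1$ is at least $NB_h(x_{N,j})-jb'\ge0$. The terms with $j=0$ are also nonnegative. Hence $V\ge0$ and $V(\kappa)=0$. The function $V$ is nonincreasing on $[0,\kappa]$. It is finite, as is seen by taking $j=0$ and $N$ large.

Convexity gives
$$(N+1)B_h\Big(\frac{Nx+x'}{N+1}\Big)\le NB_h(x)+B_h(x').$$
Let $x$ be the argument of $B_h$ in the term $(N,j)$ of $V(s)$. The choice $x'=r+s'-s$ produces the term $(N+1,j)$ of $V(s')$. The choice $x'=s'-s$ produces the term $(N+1,j+1)$. The same holds for $N=0$ and $s=\kappa$. Thus, for $s\in[0,\kappa]$ and $s'\in[0,r]$,
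$$V(s)+B_h(r+s'-s)\ge V(s'), \tag{C6}$$
$$V(s)+B_h(s'-s)\ge V(s')+b'. \tag{C7}$$

In the correlated case, define $V$ on $[0,\kappa]$ by keeping only the terms with $j=0$ in Eq. (C5). It is again finite and nonincreasing, with $V(\kappa)=0$ and $V(0)=\Phi_h$. It satisfies Eq. (C6) for $s,s'\in[0,\kappa]$.

**Step 3: strict inequalities.** For small $\eta>0$, put $J(s)=(1-\eta)V(s)+\eta^2(\kappa-s)$ and $J_i=J(s_i)$. In both cases,
$$J(s)+B_h(r+s'-s)>J(s')\qquad\text{for }s,s'\in[0,\kappa]. \tag{C8}$$
For $s<s'$, this holds because $J$ is strictly decreasing. For $s\ge s'$, Eq. (C6) shows that the left side exceeds the right side by at least $\eta B_h(r)-\eta^2\kappa>0$. Taking $s'=s_{i-1}$ in Eq. (C8) gives (C1).

In the correlated case, Eq. (C8) with $s'=0$ gives $T(R)>J_0$. Lemma S.2 then applies with any $b$ between $J_0$ and $T(R)$. The resulting exponent is at least $J_0\ge(1-\eta)\Phi_h$.

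In the strict case, choose $\eta$ so small that $(1-\eta)b'-\eta^2\kappa>b$. Eq. (C7) with $s'=r$ gives $T(R)\ge(1-\eta)b'>b$, which is (C2). With $s'=s_{i-1}$ it gives
$$T(s_i)-J_{i-1}\ge(1-\eta)b'-\eta^2\kappa>b,$$
which is (C3). Also $s_L=\kappa<R$. Lemma S.2 therefore achieves the exponent $b$.

In both cases the rate is $R>r$, and the free energy is at most $n\kappa+O(1)$. Letting $\eta\downarrow0$, $b\uparrow\Phi_h$ and then $h\downarrow0$ completes the proof of Theorem 3. ∎

To obtain Eq. (4), note that $r-x_{N,j}\ge j\kappa/N$ when $\kappa\le r$. Then apply Eq. (A1) and use $N/j\ge1$.

## D. Saturated reliability

### 1. The saturated exponent (Proof of Theorem 4)

Let $\alpha_{\mathbb O}=\inf\{\alpha\in(0,1):D^{\mathbb O}_\alpha(\rho\|\tau)>r\}$. The right-hand side of Eq. (5) is $r(1-\alpha_{\mathbb O})/\alpha_{\mathbb O}$, read as $\infty$ if $\alpha_{\mathbb O}=0$.

**Upper bound.** Let $0<\alpha<\alpha_{\mathbb O}$, so that $D^{\mathbb O}_\alpha(\rho\|\tau)\le r$. For any strict catalyst, Fact 3.1 gives
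$$nD^{\mathbb O}_\alpha(\rho\|\tau)+D^{\mathbb O}_\alpha(\omega\|\gamma)\ge D^{\mathbb O}_\alpha(\sigma_X\|\mu_{W_n})+D^{\mathbb O}_\alpha(\omega\|\gamma).$$
The catalyst terms are finite and cancel. Dephasing the battery then gives
$$e^{-n(1-\alpha)r}\le\varepsilon_n^\alpha+e^{-(1-\alpha)W_n}.$$
Since $\liminf_nW_n/n>r$, the last term is negligible compared with the left side. The exponent is therefore at most $r(1-\alpha)/\alpha$. Now let $\alpha\uparrow\alpha_{\mathbb O}$.

**Lower bound for TO.** Suppose that $\widetilde D_\alpha(\rho\|\tau)>r$, and put $\theta=(1-\alpha)/\alpha$. By Eq. (1), $B(x)\ge\theta(r-x)$ for all $x$. At $\kappa=r$, every term of Eq. (3) satisfies
$$\frac NjB\Big(r-\frac{jr}N\Big)\ge\theta r .$$
Hence $B^{\mathrm s}_{\mathrm{TO}}(r,\kappa)\ge\theta r$ for all $\kappa\ge r$.

**Lower bound for GPO.** Suppose that $D^{\mathrm{GPO}}_\alpha(\rho\|\tau)>r$. By Fact 3.3, some measurement on $k$ copies has outcome distributions with $D_\alpha(p\|q)>kr$. After dropping zero effects, $q>0$. By replacing the outcome with a sample from $q$ with a small probability, we may also assume $p>0$. Then $\widetilde D_0(p\|q)=0<kr<D(p\|q)$.

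Give the outcome register the Hamiltonian $-\log q$. The measurement is then a Gibbs-preserving channel. Apply it to $\lfloor n/k\rfloor$ blocks and discard the remaining copies. Then apply the lower bound for TO to the state $p$, with rate and free energy budget $kr$ per block. Per copy of $\rho$, this achieves the exponent $r(1-\alpha)/\alpha$ with $\kappa=r$. This proves Eq. (5).

**Necessity of $\kappa\ge r$ under TO.** Let $\psi(\alpha)=(\alpha-1)\widetilde D_\alpha(\rho\|\tau)$. It is convex on $(0,1)$ by Fact 3.2. It is real analytic, because $\rho^{1/2}\tau^{(1-\alpha)/\alpha}\rho^{1/2}$ is positive definite on the support of $\rho$ and analytic in $\alpha$. If $\psi$ were affine on an interval, it would be affine on $(0,1)$. Since $\psi(\alpha)\to0$ as $\alpha\uparrow1$, the divergence $\widetilde D_\alpha$ would then be constant, contradicting $\widetilde D_0<D$. Thus $\psi$ is strictly convex.

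It follows that
$$\varphi(\theta)=\theta\,\widetilde D_{1/(1+\theta)}(\rho\|\tau)=-(1+\theta)\,\psi\Big(\frac1{1+\theta}\Big)$$
is smooth, strictly concave and nonnegative on $(0,\infty)$, with $\varphi(0^+)=0$. Moreover, $B(x)=\sup_{\theta>0}\{\varphi(\theta)-\theta x\}$.

The number $\Theta=(1-\alpha_{\mathrm{TO}})/\alpha_{\mathrm{TO}}$ lies in $(0,\infty)$ and satisfies $\varphi(\Theta)=\Theta r$. Put $x_*=\varphi'(\Theta)$. Strict concavity and nonnegativity give $0<x_*<r$. Strict concavity also makes $B$ differentiable at $x_*$, with
$$B(x)=\Theta(r-x)+o(|x-x_*|).$$

Let $\kappa<r$. For large $j$, let $N$ be the integer nearest to $((j-1)r+\kappa)/(r-x_*)$. Then $N\ge j$, the ratio $N/j$ is bounded, and $x_{N,j}=x_*+O(1/j)$. Therefore
$$\frac NjB(x_{N,j})=\Theta r-\frac{\Theta(r-\kappa)}{j}+o\Big(\frac1j\Big)<\Theta r$$
for large $j$. By Eq. (3), $B^{\mathrm s}_{\mathrm{TO}}(r,\kappa)<\Theta r$. ∎

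### 2. The critical rate (Proof of Corollary 5)

We have $-\log F(\rho,\tau)=\widetilde D_{1/2}(\rho\|\tau)$. Strict convexity of $\psi$ makes $\widetilde D_\alpha$ strictly increasing in $\alpha$, so this value lies strictly between $\widetilde D_0$ and $D$.

Suppose that $r\ge\widetilde D_{1/2}(\rho\|\tau)$. By monotonicity in $\alpha$, no $\alpha\le\frac12$ is admissible in Eq. (5) for either class. For $\alpha>\frac12$ the two divergences coincide, so the exponents are equal.

Suppose that $r<\widetilde D_{1/2}(\rho\|\tau)$. Then $\alpha:=\alpha_{\mathrm{TO}}$ lies in $(0,\frac12)$, and $\widetilde D_\alpha(\rho\|\tau)=r$. Put $X=\tau^{1-\alpha}$, $Y=\rho^\alpha$ and $f(t)=\operatorname{Tr}(X^{t/2}Y^tX^{t/2})^{1/t}$. Then
$$D^{\mathrm{TO}}_\alpha(\rho\|\tau)=\frac{\log f(1/\alpha)}{\alpha-1},\qquad D^{\mathrm{GPO}}_\alpha(\rho\|\tau)=\frac{\log f(1/(1-\alpha))}{\alpha-1}.$$
The operators $X$ and $Y$ do not commute, and $1/\alpha>1/(1-\alpha)$. Fact 3.4 thus gives $D^{\mathrm{GPO}}_\alpha(\rho\|\tau)>r$. By continuity, $\alpha_{\mathrm{GPO}}<\alpha_{\mathrm{TO}}$, and Eq. (5) gives the strict separation. ∎
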